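# PERTURBED INERTIAL METHODS WITH VANISHING DAMPING: FINITE LENGTH IN POLYNOMIALLY BOUNDED O-MINIMAL STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The perturbed inertial proximal method and the underlying second order system are studied in $\mathbb R^n$, with a time-dependent objective and a damping of order $t^{-\beta}$, $0\le\beta\le1$. The objective is assumed definable, jointly in time and space, in a polynomially bounded o-minimal structure. We prove that bounded trajectories have finite length when $\beta<1$. The same holds when $\beta=1$ if the damping coefficient exceeds a threshold depending on the data and on the bound. No rate is imposed on the perturbation. For the differential system the objective is $C^1$ and need not be convex. For the algorithm it may be nonsmooth, and it is either convex, or weakly convex with stepsizes limited by the damping. The stepsizes are definable, and enlargement errors with sufficiently fast polynomial decay are allowed.

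**AMS Subject Classification:** 90C25, 90C26, 34D05, 03C64

**Key Words:** inertial proximal method, enlargement, diagonal method, vanishing damping, o-minimal structure, Lipschitz selection, finite length

## 1. Introduction and Preliminaries

We are concerned with the problem

$$\text{find } x\in\mathbb R^n \text{ such that } 0\in\partial f_\infty(x), \tag{1.1}$$

where $f_\infty$ is accessed through approximations $f_k$, such as barrier, penalty or Tikhonov functions. Using one approximation per step in the inertial proximal method of Alvarez and Attouch [1, 2] gives

$$0\in x_{k+1}-y_k+\lambda_k\partial f_k(x_{k+1}),\qquad y_k=x_k+\alpha_k(x_k-x_{k-1}). \tag{1.2}$$

This is an implicit discretization of

$$\ddot x(t)+\gamma(t)\dot x(t)+\nabla f_t(x(t))=0, \tag{1.3}$$

with $1-\alpha_k$ in the role of the damping $\gamma$.

Moudafi and Elisabeth [19] studied an inexact form of (1.2) for a decreasing sequence of convex functions. Their result on convergence of the whole sequence assumes that $\sup\alpha_k<1$, that $\sum\alpha_k|x_k-x_{k-1}|^2<\infty$, and that

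$$\sum_k\lambda_k\max\{f_k(x)-f_k(x_{k+1}),0\}<\infty\quad\text{for every solution }x. \tag{1.4}$$

The first assumption excludes accelerated methods, for which $\gamma(t)=a/t$ [22]. The last one excludes slowly vanishing perturbations.

Later work has relaxed these assumptions in several directions. For a fixed convex function, accelerated iterates converge [9, 6, 16]. For convex functions $f_k=h+k^{-p}g$, Boţ, Chenchene, Csetnek and Hulett [5] obtain convergence under a growth condition on $h$ and a related lower bound on $p$ (for quadratic growth, $1<p<2$).

For a fixed nonconvex analytic or definable function, bounded solutions of (1.3) converge when $\gamma$ is constant [14, 4]. Forcing terms that decay fast enough can be added [10]. Vanishing damping was investigated in [8]. The results for it that rest on the Łojasiewicz inequality tie the admissible decay of $\gamma$ to the Łojasiewicz exponent [15, 3]. For a nonconvex splitting method without inertia, Tao [23] treats a prescribed nonsummable smoothing schedule.

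We show that vanishing damping, slow perturbation and nonconvexity can be handled together when the data are tame. For instance, let $h,g$ be real analytic, $a,p>0$ and $0\le\beta<1$. Then every bounded solution of

$$\ddot x+at^{-\beta}\dot x+\nabla h(x)+t^{-p}\nabla g(x)=0 \tag{1.5}$$

has finite length. For $\beta=1$, the same is true of the solutions in a given ball once $a$ is large enough.

Convex analyses of (1.3) test the equation against the Lipschitz field $x-x^*$. We construct two Lipschitz fields to replace it. One crosses the level sets of $f_t$, and the other follows their motion in time. Differentiating along a definable curve of worst points is an idea of Kurdyka [17]. We apply it to finite configurations of points, and pass from configurations to fields by a theorem of Fefferman and Shvartsman. Related uses of Lipschitz fields and selections in tame geometry are in [20, 21].

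**Definable data.** We fix a polynomially bounded o-minimal structure on the real field that contains all real powers, and "definable" refers to it. The main example is $\mathbb R_{\rm an}^{\mathbb R}$ [18], which contains the semialgebraic sets and the restrictions of analytic functions to closed balls. We use the following standard facts [12].

**(D1)** Definable choice, cell decomposition and the monotonicity theorem hold with parameters. In a definable family, finite sets have uniformly bounded cardinality, and curves lying in a fixed ball have uniformly bounded $\int|\dot x|$.

**(D2)** A definable function of $t$ has a limit in $[-\infty,+\infty]$ as $t\to\infty$, and is $O(t^P)$ for some $P$. If it tends to $0$, it is $O(t^{-\omega})$ for some $\omega>0$. Hence a definable function integrable at $\infty$ is $O(t^{-1-\omega})$, and one integrable at $0^+$ is $O(r^{-1+\omega})$.

**Theorem 1.1** (Fefferman and Shvartsman [13, Theorem 1.1]). *Put $N=2^n$. There is $c_n\ge1$ with the following property. Let $G$ map a metric space to the nonempty compact convex subsets of $\mathbb R^n$. If the restriction of $G$ to every set of at most $N$ points has a $1$-Lipschitz selection, then $G$ has a $c_n$-Lipschitz selection.*

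**The approximate method.** The enlargement of a maximal monotone operator $T$, introduced in [7], is

$$T^\varepsilon(x)=\{v:\ \langle u-v,y-x\rangle\ge-\varepsilon\ \text{ whenever } u\in T(y)\}.$$

Suppose that $f_k+\frac{\rho_k}2|\cdot|^2$ is proper, closed and convex, and let $T_k$ be its subdifferential. We consider

$$0\in x_{k+1}-y_k+\lambda_k\big(T_k^{\varepsilon_k}(x_{k+1})-\rho_kx_{k+1}\big),\qquad y_k=x_k+\alpha_k(x_k-x_{k-1}). \tag{1.6}$$

For $\rho_k=0$ this contains the perturbed method of [19], because $\partial_\varepsilon f\subset(\partial f)^\varepsilon$.

Section 2 states and proves the finite length theorems. Section 3 applies them to decreasing convex approximations, where boundedness need not be assumed.

## 2. The Main Results

### 2.1. Finite Length Results

**Theorem 2.1.** *Let $\beta\in[0,1]$ and $R>0$. Let $(t,x)\mapsto f_t(x)\in\mathbb R\cup\{+\infty\}$, $t\mapsto\lambda_t>0$ and $t\mapsto\rho_t\ge0$ be definable, with $f_t+\frac{\rho_t}2|\cdot|^2$ proper, closed and convex. There is $a_0\ge0$, depending only on these data and equal to $0$ if $\beta<1$, with the following property.*

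*Let $\{x_k\}$ satisfy (1.6) and $\limsup|x_k|<R$. Assume that, for some $b\ge a>a_0$, some $\sigma>0$ and all large $k$:*

1. *$\alpha_k\ge0$ and $ak^{-\beta}\le1-\alpha_k\le bk^{-\beta}$.*
2. *$\lambda_k\rho_k\le ak^{-\beta}<1$.*
3. *$\lambda_k\varepsilon_k\le k^{-2-2\beta-\sigma}$.*

*Then $\sum|x_{k+1}-x_k|<\infty$, so that $\{x_k\}$ converges. Its limit solves (1.1) if, in addition, $\sum\lambda_k=\infty$, $\{\rho_k\}$ is bounded and $f_k$ epi-converges to a proper function $f_\infty$.*

**Theorem 2.2.** *Let $\beta\in[0,1]$. Let $D\subset\,]1,\infty[\times\mathbb R^n$ be open and definable, with sections $D_t$ contained in a fixed ball. Let $f:D\to\mathbb R$ be definable and $C^1$, with each $f_t$ bounded below on $D_t$. There is $a_0\ge0$, depending only on these data and equal to $0$ if $\beta<1$, with the following property.*

*Assume that $\gamma$ is continuous and $a\le t^\beta\gamma(t)\le b$ for large $t$, where $a>a_0$. Then every solution of (1.3) with $x(t)\in D_t$ for all large $t$ satisfies $\int^\infty|\dot x|\,dt<\infty$.*

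**Remark 2.1.**

1. The assertions about (1.5) follow from Theorem 2.2 by restricting $h$ and $g$ to a ball. Integrating (1.5) against a fixed bump function translated to $[\tau,\tau+1]$, and letting $\tau\to\infty$, shows that the limit is a critical point of $h$.

2. Neither $\gamma$ nor $\{\alpha_k\}$ has to be definable or monotone. Condition 2 does not restrict the stepsizes in the convex case. With a fixed modulus $\rho>0$, it requires $\lambda_k=O(k^{-\beta})$.

3. A threshold is needed in Theorem 2.2 when $\beta=1$. For $0<a<1$, the bounded nonconvergent function $\cos(t^{1-a}/(1-a))$ solves $\ddot x+\frac at\dot x+t^{-2a}x=0$.

4. That threshold must depend on $f$. By the asymptotics of Bessel functions, the nonzero solutions of $\ddot x+\frac at\dot x+t^px=0$, $p\ge0$, oscillate with amplitude of order $t^{-a/2-p/4}$ and frequency $t^{p/2}$. Their length is finite only if $a>2+p/2$. Our $a_0$ is not explicit.

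5. Polynomial boundedness cannot be dropped from Theorem 2.2, even for constant damping. The function $e^{-t}\sin e^t$ solves $\ddot x+\dot x+e^{2t}x=0$ and has infinite length.

### 2.2. Two Lipschitz Vector Fields

The first two lemmas are variants of known estimates; see [20] and [11] respectively. We prove them in the parametric form that we need.

**Lemma 2.1.** *Let $\varphi_p(r)$ be a definable family of functions of one variable. There are $C$ and a definable family of nonempty finite sets $\Sigma_p$ such that, off $\Sigma_p$, the function $\varphi_p$ is $C^1$ and*

$$\operatorname{dist}(r,\Sigma_p)\,|\partial_r\varphi_p(r)|\le C|\varphi_p(r)|.$$

*Proof.* Extend $\varphi_p$ by zero to $\mathbb R$. Choose nonempty finite sets $\Sigma_p^0$ such that, on each complementary interval, $\varphi_p$ is $C^2$ and either is constant or satisfies $\varphi_p\,\partial_r\varphi_p\ne0$. On intervals of the second kind put $\psi=\varphi_p/\partial_r\varphi_p$. For $c\in\,]0,1[$, obtain $\Sigma_p^c$ by adding to $\Sigma^0_p$ the boundary of $\{|\partial_r\psi|\le c\}$.

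Suppose that, for every $c$, the conclusion fails for $\Sigma^c_p$ and $C=1/c$. Choose $p,r$, definably in $c$, with

$$d:=\operatorname{dist}(r,\Sigma_p^c)>|\psi(r)|/c.$$

We cannot have $|\partial_r\psi|>c$ on $]r-d,r+d[$, since $\psi$ would then vanish there. So $|\partial_r\psi|\le c$ on this interval. The function $u\mapsto\varphi_p(r+u\psi(r))/\varphi_p(r)$ has logarithmic derivative $\psi(r)/\psi(r+u\psi(r))$ for $|u|<1/c$. As $c\to0$, this derivative tends to $1$ locally uniformly, and the function tends to $e^u$. Thus the exponential is definable, contradicting polynomial boundedness. □

**Lemma 2.2.** *Let $A_{p,t}$ be a definable family of nonempty subsets of an open ball $B\subset\mathbb R^d$. There are $C$, a definable family of nonempty finite sets $\Sigma_p$, and a definable $v_p(t)>0$ such that*

$$\int v_p\,dt\le C,\qquad v_p(t)\operatorname{dist}(t,\Sigma_p)\le C, \tag{2.1}$$

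*and the Hausdorff distance between $A_{p,t}$ and $A_{p,\bar t}$ is less than $\int_t^{\bar t}v_p$ whenever $t<\bar t$ and $[t,\bar t]\cap\Sigma_p=\emptyset$.*

*Proof.* All constructions are definable in $p$, which we omit. The function $g(t,y)=\operatorname{dist}(y,A_t)$, $y\in B$, is bounded and $1$-Lipschitz in $y$. Let $O$ be the set of points near which it is $C^1$. The complement of $O$ has dimension at most $d$, so $O_t$ is dense in $B$ for $t$ outside a finite set $\Sigma$. At such $t$, every $g(\cdot,y)$ is continuous, by density and the Lipschitz bound.

Put $v(t)=\sup_{y\in O_t}|\partial_tg(t,y)|$. For $M>0$, choose $y(t)\in O_t$ definably with $|\partial_tg(t,y(t))|\ge\min\{M,v(t)/2\}$. Outside a finite set,

$$\min\{M,v(t)/2\}\le\Big|\frac d{dt}g(t,y(t))\Big|+|\dot y(t)|.$$

By (D1), the integral of the right side is bounded independently of $p$ and $M$. Letting $M\to\infty$ bounds $\int v$. Add $(1+t^2)^{-1}$ to $v$, and enlarge $\Sigma$ so that $v$ is finite and monotone on each complementary interval. This gives (2.1).

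For a dense set of $y$, we have $(t,y)\in O$ for all but finitely many $t$. Integrating $\partial_tg$ for these $y$ and taking the supremum gives the last assertion. □

In the rest of this subsection, $D\subset\,]t_0,\infty[\times\mathbb R^n$ is open and definable, with nonempty sections contained in a fixed ball.

Consider a definable family $G(p,t,x)$, $(t,x)\in D$, of compact convex subsets of the closed unit ball, possibly empty, and a definable $L(p)\ge1$. We call $(x_1,\dots,x_N)\in D_t^N$ *bad* for $(p,t)$ if there are no $z_i\in G(p,t,x_i)$ with $|z_i-z_l|\le L(p)|x_i-x_l|$ for all $i,l$. The next lemma shows that the absence of bad tuples at each time already yields regularity in time.

**Lemma 2.3.** *Put $c=2c_n^2$. There are definable $\Sigma_p$ and $v_p$ as in (2.1) with the following property. Suppose that an interval $I$ does not meet $\Sigma_p$ and that no tuple is bad for $(p,t)$, $t\in I$. Then $G(p,\cdot,\cdot)$ has a selection $z$ on $D\cap(I\times\mathbb R^n)$ with*

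$$|z(t,x)-z(\bar t,\bar x)|\le cL(p)\Big(|x-\bar x|+\Big|\int_t^{\bar t}v_p\Big|\Big).$$

*Proof.* We again omit $p$. Let $A^N_t$ be the set of $N$-tuples of pairs $(x_i,z_i)$ with $x_i\in D_t$, $z_i\in G(t,x_i)$ and

$$|z_i-z_l|\le c_nL|x_i-x_l|. \tag{2.2}$$

For $j=N-1,\dots,1$, let $A^j_t$ consist of the $j$-tuples of pairs that, for every $x\in D_t$, can be extended by some pair $(x,z)$ to an element of $A_t^{j+1}$. These sets are definable and uniformly bounded, and their elements satisfy (2.2). Apply Lemma 2.2 to each family $A^j$, replacing empty sets by a point. Let $v$ be the sum of the resulting functions and $\Sigma$ the union of the finite sets.

For $t\in I$, Theorem 1.1 gives a $c_nL$-Lipschitz selection of $G(t,\cdot)$. Every $j$-tuple on its graph belongs to $A_t^j$.

Now take points $(t_i,x_i)\in D$ with $t_1\le\dots\le t_N$ in $I$. Choose $(x_1,z_1)\in A^1_{t_1}$. Given a tuple in $A^j_{t_j}$, move it by at most $\int_{t_j}^{t_{j+1}}v$ into $A^j_{t_{j+1}}$, and then extend it by a pair $(x_{j+1},z_{j+1})$. This produces $z_j\in G(t_j,x_j)$ for every $j$.

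For $i<j$, the $i$-th entry of the $j$-th tuple is within $\int_{t_i}^{t_j}v$ of $(x_i,z_i)$. Hence (2.2) gives

$$|z_i-z_j|\le2c_nL\Big(|x_i-x_j|+\int_{t_i}^{t_j}v\Big).$$

Apply Theorem 1.1 with the metric defined by the right side. □

Let $F:D\to\mathbb R$ be definable and locally Lipschitz. Assume that its gradient $\nabla F$ in $x$ exists and is continuous on $D$, and that each $F(t,\cdot)$ is bounded below. We write $\partial_tF$ for the right partial derivative, which exists by the monotonicity theorem. Along a differentiable curve, the right derivative of $F(t,x(t))$ is $\partial_tF+\langle\nabla F,\dot x\rangle$.

The first field crosses a given level $r$. For $\Lambda>0$ take $L=1+\Lambda$ and

$$G(\Lambda,r,t,x)=\big\{z:\ |z|\le1,\ \ \langle z,\nabla F(t,x)\rangle\ge\Lambda^{-1}-(1+\Lambda)|F(t,x)-r|\big\}. \tag{2.3}$$

These requirements weaken as $\Lambda$ grows. Let $\Lambda^*(t,r)\in[0,\infty]$ be the infimum of the $\Lambda$ for which no tuple is bad.

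**Lemma 2.4.** *There are $C_0>0$ and definable functions $m_1,\dots,m_q$, with $m_1(t)=\inf F(t,\cdot)$, such that for large $t$ and all $r$,*

$$\int_r^{r+1}\Lambda^*(t,u)\,du\le C_0,\qquad \Lambda^*(t,r)\le\frac{C_0}{\min_j|r-m_j(t)|}. \tag{2.4}$$

*Proof.* For $M>0$ put $\Lambda=\min\{M,\Lambda^*(t,r)/2\}$. Where $\Lambda>0$, choose definably a tuple $x_i=x_i(M,t,r)$ that is bad for this $\Lambda$. Apply Lemma 2.1, in the variable $r$, to the coordinates of $x_i-x_l$ and to $F(t,x_i)-r$. Enlarge the resulting finite set $\Sigma_{M,t}$ so that it contains the boundary of $\{\Lambda>0\}$ and the $x_i$ are $C^1$ off it.

Let $d=\operatorname{dist}(r,\Sigma_{M,t})>0$ and $\Lambda>0$. The vectors $z_i=\Lambda^{-1}\partial_rx_i$ satisfy

$$|z_i-z_l|\le\frac C{\Lambda d}|x_i-x_l|,\qquad \langle z_i,\nabla F(t,x_i)\rangle\ge\frac1\Lambda-\frac C{\Lambda d}|F(t,x_i)-r|.$$

Since the tuple is bad,

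$$\Lambda<V:=\sum_i|\partial_rx_i|\qquad\text{or}\qquad\Lambda(1+\Lambda)<C/d.$$

By (D1), $\int V\,dr$ and the cardinality of $\Sigma_{M,t}$ are bounded independently of $M$ and $t$. The bound $\Lambda\le V+\sqrt{C/d}$, with $M\to\infty$, proves the first inequality.

The bound $\Lambda\le\max\{V,C/d\}$ shows that $\{r:\Lambda^*(t,r)\ge2M\}$ has measure at most $C'/M$. For large $t$, let the $m_j(t)$ enumerate a definable finite set that contains $\inf F(t,\cdot)$ and on whose complementary intervals $\Lambda^*(t,\cdot)$ is finite and monotone. Then $\Lambda^*(t,\cdot)\ge\Lambda^*(t,r)$ on an interval of length $\min_j|r-m_j(t)|$. The second inequality follows. □

The second field follows the levels $m_j$ as they move. Put $F_j=F-m_j$.

**Lemma 2.5.** *There are $L_0\ge1$, $\omega>0$ and a field $W(t,x)$, defined on $D$ for large $t$, such that*

$$|W|\le t^{-\omega},\qquad |W(t,x)-W(\bar t,\bar x)|\le L_0|x-\bar x|+t^{-1-\omega}(\bar t-t)\quad(t\le\bar t), \tag{2.5}$$

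*and the operator $\mathcal D=t\partial_t+\langle W,\nabla\rangle$ satisfies*

$$|\mathcal DF_j|\le\min\{L_0|F_j|,\ t^{-\omega}(1+F_j^2)\},\qquad j=1,\dots,q. \tag{2.6}$$

*Proof.* For $L\ge1$ and $\eta\in\,]0,1]$, let $G(L,\eta,t,x)$ be the set of $w$ with $|w|\le\eta$ and

$$|t\partial_tF_j+\langle w,\nabla F\rangle|\le\min\{L|F_j|,\ \eta(1+F_j^2)\}\quad\text{for all }j.$$

We use the Lipschitz constant $L$. Whenever a bad tuple exists, choose one, $x_i(L,\eta,t)$, definably. Lemma 2.1 gives a constant $C\ge1$, *independent of $(L,\eta)$*, such that for fixed $(L,\eta)$ and large $t$,

$$t|\dot x_i-\dot x_l|\le C|x_i-x_l|,\qquad t\Big|\frac d{dt}F_j(t,x_i)\Big|\le C|F_j(t,x_i)|.$$

Fix $L=C$. Suppose that, for some $\eta$, bad tuples exist for arbitrarily large $t$, hence for all large $t$. The functions $|\dot x_i|$ and $|\frac d{dt}F_j(t,x_i)|/(1+F_j(t,x_i)^2)$ are definable. They are integrable, because the coordinates of $x_i$ and $\arctan F_j(t,x_i)$ are bounded and eventually monotone. By (D2) they are $o(1/t)$. So the vectors $w_i=t\dot x_i$ meet all the requirements for large $t$, a contradiction.

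Consequently the infimum of the $\eta$ for which no tuple is bad at time $t$ tends to $0$. By (D2), there is $\omega>0$ such that no tuple is bad for $\eta=t^{-\omega}$ and large $t$. Apply Lemma 2.3 to $G(C,t^{-\omega},t,x)$. Its function $v$ is $O(t^{-1-\omega_1})$ for some $\omega_1>0$. Take $L_0=cC$ and decrease $\omega$ below $\omega_1$. □

Properties (2.5) and (2.6) persist when $\omega$ is decreased further.

### 2.3. A Finite Length Criterion

From now on we use logarithmic time. For a function of $t$ we write $u'=t\,du/dt$, and we put $ds=dt/t$. In the next statement $H$ stands for an energy and $\delta^2$ for its rate of dissipation.

**Proposition 2.1.** *Let $F$ and $W$ be as above. There is $\mu\in\,]0,1/(4L_0+4)]$, depending only on them, with the following property. Let $\xi(t)\in D_t$, let $\delta\ge0$ be locally square integrable, and let $H$ be locally absolutely continuous apart from a locally finite set of downward jumps. Assume:*

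**(H1)** *For large $t$, we have $0\le H(t)-F(t,\xi(t))\le\mu\delta(t)^2$ and, almost everywhere,*

$$H'\le\mathcal DF(t,\xi(t))-\delta^2+O(t^{-\omega}).$$

**(H2)** *For each $\ell\in\,]0,1]$ there are $K_\ell,\tau_\ell$ such that the following holds on $I=[\tau,e^\ell\tau]$ whenever $\tau\ge\tau_\ell$. If a field $z$ on $D\cap(I\times\mathbb R^n)$ satisfies*

$$|z|\le1,\qquad |z(t,x)-z(\bar t,\bar x)|\le L|x-\bar x|+\bar L|\log(t/\bar t)|,$$

*then, with $Q=\int_I\delta^2ds$, some $(t,y)\in D$ with $t\in I$ satisfies*

$$\langle z,\nabla F\rangle(t,y)+L|F(t,y)-H(t)|\le\mu LQ/\ell+K_\ell(1+\bar L)\sqrt Q.$$

*Then $\int^\infty\delta\,ds<\infty$.*

*Proof.* Put $h_j=H-m_j$. For each $j$, apply Lemma 2.3 to the sets $G(\Lambda,m_j(t)+r,t,x)$ of (2.3), with parameter $p=(\Lambda,r)$. Let $N_1$ bound the cardinalities of all the resulting sets $\Sigma_p$.

Suppose that $I=[\tau,e^\ell\tau]$, with $\tau$ large, avoids $\Sigma_p$, and that $\Lambda^*(t,m_j(t)+r)<\Lambda$ on $I$. Inserting the selection in (H2) gives

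$$\frac1\Lambda\le L\Big(\sup_I|h_j-r|+\frac{\mu Q}\ell\Big)+K_\ell\Big(1+L\sup_I tv_p(t)\Big)\sqrt Q,\qquad L=c(1+\Lambda). \tag{2.7}$$

Choose $C_1\ge L_0+1$ such that $|(m_i-m_j)'|\le C_1|m_i-m_j|$ for large $t$, as Lemma 2.1 allows. Set

$$c_*=\min\Big\{1,\frac1{216\,cC_0}\Big\},\qquad \ell_0=\frac{c_*}{(4q+2)C_1},\qquad \ell_1=\frac{\ell_0}{3(N_1+1)},$$

and take $\mu=\min\{\ell_1,1/(4L_0+4)\}$. These constants do not depend on $H$, $\xi$ or $\delta$.

*Step 1: the energy falls quickly away from the levels $m_j$.* By (H1) and (2.6), for large $t$,

$$h_j'\le L_0|h_j|+1-\delta^2/2.$$

Hence $\psi_j=\operatorname{arsinh}h_j$ satisfies

$$\psi_j'\le C_1-\frac{\delta^2}{2\cosh\psi_j}. \tag{2.8}$$

Let $\tau$ be large and $J=[\tau,e^{\ell_0}\tau]$. Suppose that $d:=\min_i|h_i(\tau)|\ge d_0$, where $d_0\ge\max\{1,3C_0\}$ is fixed below. Let $j$ attain the minimum and put $r=h_j(\tau)$.

Since $|m_j-m_i|(\tau)\le2|h_i(\tau)|$ and $e^{C_1\ell_0}<5/4$, the function $m_j-m_i$ differs on $J$ from its value at $\tau$ by at most $|h_i(\tau)|/2$. So $|m_j+r-m_i|\ge d/2$ on $J$ for every $i$. By (2.4),

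$$\Lambda^*(t,m_j(t)+r)<\Lambda:=3C_0/d\le1\quad\text{on }J.$$

The interval $J$ contains an open subinterval of logarithmic length $3\ell_1$ that avoids $\Sigma_p$. On its middle third, (2.1) bounds $tv_p(t)$ by a constant. Apply (2.7) on this middle third and use $\mu\le\ell_1$. With $Q_J=\int_J\delta^2ds$ and $K$ independent of $\tau$ and $d$, we get

$$\frac d{3C_0}\le2c\Big(\sup_J|h_j-r|+Q_J\Big)+K\sqrt{Q_J}\le3c\Big(\sup_J|h_j-r|+Q_J\Big)+K^2.$$

Taking $d_0\ge6C_0K^2$ gives

$$\sup_J|h_j-r|+Q_J\ge\frac d{18\,cC_0}. \tag{2.9}$$

Put $\Delta=\psi_j(\tau)-\psi_j(e^{\ell_0}\tau)+2C_1\ell_0$. By (2.8),

$$\sup_J|\psi_j-\psi_j(\tau)|\le\Delta,\qquad\int_J\frac{\delta^2}{2\cosh\psi_j}\,ds\le\Delta.$$

If $\Delta\le1$, then $\cosh\le e\sqrt{1+d^2}\le4d$ within distance $\Delta$ of $\psi_j(\tau)$. The left side of (2.9) is then at most $12d\Delta$. In all cases, therefore, $\Delta\ge c_*$.

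*Step 2: one of the $h_j$ is bounded.* Define

$$Y_j=\sum_{i=1}^q\big(\psi_i-\operatorname{arsinh}(m_j-m_i)\big).$$

Every term has the sign of $h_j$, and $\operatorname{arsinh}|h_j|\le|Y_j|\le q|h_j|$. In particular $Y_1\ge0$.

Consider the times $\tau_\nu=e^{\nu\ell_0}$ for large $\nu$. From $\tau_\nu$ to $\tau_{\nu+1}$, each $Y_j$ increases by at most $2qC_1\ell_0\le1$. If $\min_i|h_i(\tau_\nu)|\ge d_0$, Step 1 shows that each $Y_j$ decreases by at least

$$c_*-(2q+1)C_1\ell_0=c_*/2.$$

As $Y_1\ge0$, some $j$ satisfies $|h_j(\tau_\nu)|<d_0$ infinitely often. Fix this $j$.

Each $|m_i-m_j|$ is either bounded or tends to infinity. Let $d_1$ bound those of the first kind, and put $d_2=q(d_0+d_1)$. For large $\nu$, the inequality $|h_i(\tau_\nu)|<d_0$ forces $|Y_j(\tau_\nu)|<d_2$ if $i$ is of the first kind, and $|Y_j(\tau_\nu)|>d_2+1$ otherwise. So $Y_j(\tau_\nu)$ decreases at the next step whenever its absolute value lies in $[d_2,d_2+1]$.

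Upward steps are at most $1$. Hence each of the inequalities $Y_j(\tau_\nu)\le d_2+1$ and $Y_j(\tau_\nu)\le-d_2$ persists once it holds at a large index. But $|Y_j(\tau_\nu)|<d_2$ infinitely often. Thus $Y_j(\tau_\nu)$ is bounded, and so is $h_j(\tau_\nu)$. By (2.8), $\psi_j-C_1\log t$ is nonincreasing, so $|h_j(t)|\le R_1$ for some $R_1$ and all large $t$.

*Step 3: $h_j$ converges.* If $|F_j(t,\xi(t))|\le2R_1$, then $\mathcal DF_j=O(t^{-\omega})$ at this point by (2.6). Otherwise (H1) gives $|F_j|\le2\mu\delta^2$, and then $\mathcal DF_j\le\delta^2/2$. In both cases

$$h_j'\le-\delta^2/2+O(t^{-\omega}).$$

So $h_j$ has a finite limit $h_\infty$. For large $t$, the function $g=h_j-h_\infty+t^{-\omega/2}$ satisfies $g'\le-\delta^2/2$ and decreases to $0$.

*Step 4: summation.* By (2.4) and Fatou's lemma, the definable function

$$r\mapsto\lim_{t\to\infty}\Lambda^*(t,m_j(t)+h_\infty+r)$$

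is integrable on $]0,1[$. By (D2), there is $\theta\in\,]0,1[$ such that it is less than $r^{-\theta}$ for small $r$. For each such $r$ put $p=(r^{-\theta},h_\infty+r)$. For all sufficiently large $t$,

$$\Lambda^*(t,m_j(t)+h_\infty+r)<r^{-\theta},\qquad t\notin\Sigma_p,\qquad tv_p(t)\le r.$$

The time after which these conditions hold is a definable function of $r$. Hence they hold for small $r$ and all $t\ge r^{-P}$, with some $P\ge4/\omega$.

Put $g_\nu=g(e^\nu)$ and $\Delta_\nu=g_\nu-g_{\nu+1}$. On $I=[e^\nu,e^{\nu+1}]$ we have $Q\le2\Delta_\nu$, so $\int_I\delta\,ds\le\sqrt{2\Delta_\nu}$. It remains to show that $\sum\sqrt{\Delta_\nu}<\infty$.

If $g_\nu<e^{-\nu/P}$, then $\sqrt{\Delta_\nu}\le e^{-\nu/(2P)}$. Otherwise put $r=g_\nu$. Then $\sup_I|h_j-h_\infty-r|\le\Delta_\nu+r^2$, and (2.7) with $\ell=1$ gives

$$r^\theta\le K\big(r^{-\theta}(\Delta_\nu+r^2)+\sqrt{\Delta_\nu}\big)$$

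for a new constant $K$. Since $\theta<1$ and $r\to0$, it follows that $\sqrt{\Delta_\nu}\ge g_\nu^\theta/K_2$ for some $K_2$ and all large $\nu$ of this kind. By concavity,

$$\sqrt{\Delta_\nu}\le K_2g_\nu^{-\theta}\Delta_\nu\le\frac{K_2}{1-\theta}\big(g_\nu^{1-\theta}-g_{\nu+1}^{1-\theta}\big).$$

Both bounds are summable. □

### 2.4. Proofs of the Theorems

*Proof of Theorem 2.2.* We may assume that $D_t\neq\emptyset$ for large $t$. Take $F=t^{1+\beta}f$, with its field $W$ and its constant $\mu$. Put $\kappa=t^{\beta-1}$ and $\Gamma=t^\beta\gamma$. Equation (1.3) becomes

$$\kappa x''+(\Gamma-\kappa)x'+\nabla F(t,x)=0. \tag{2.10}$$

If $\beta=1$, let $a_0=10/\mu$. For every $\beta$ we then have $10\kappa\le\mu a$ for large $t$.

Set

$$w=W(t,x(t)),\qquad u=x'-w,\qquad H=F(t,x)+\tfrac\kappa2|u|^2,\qquad \delta^2=\tfrac a2\big(|u|^2+t^{-2\omega}\big).$$

Then $|x'|^2\le4\delta^2/a$ and $0\le H-F\le\kappa\delta^2/a$. By (2.5), $|w'|\le L_0|u|+O(t^{-\omega})$ almost everywhere. Since $\kappa'\le0$, (2.10) gives

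$$\begin{aligned}H'&\le\mathcal DF-(\Gamma-\kappa)\langle u,u+w\rangle-\kappa\langle u,w'\rangle\\&\le\mathcal DF-\big(a-(1+L_0)\kappa\big)|u|^2+O(t^{-\omega})|u|\\&\le\mathcal DF-\delta^2+O(t^{-2\omega}).\end{aligned}$$

This is (H1), with $\xi=x$.

For (H2), let $\chi$ be the tent function of $\log t$ supported on $I$ with $\int\chi\,ds=1$. Thus $\chi\le2/\ell$ and $|\chi'|\le4/\ell^2$. Along the solution, $|z'|\le L|x'|+\bar L$. Integration by parts in (2.10) yields

$$\begin{aligned}\int\chi\langle z,\nabla F\rangle\,ds&=\int\big\langle(\kappa\chi z)'-(\Gamma-\kappa)\chi z,\ x'\big\rangle\,ds\\&\le L\int\kappa\chi|x'|^2ds+K_\ell(1+\bar L)\sqrt Q.\end{aligned}$$

So the $\chi$-average of $\langle z,\nabla F\rangle+L|F-H|$ along the solution is at most

$$\frac{10\kappa(\tau)}a\,\frac{LQ}\ell+K_\ell(1+\bar L)\sqrt Q.$$

This proves (H2). By Proposition 2.1, $\int|\dot x|\,dt=\int|x'|\,ds<\infty$. □

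*Proof of Theorem 2.1.* By o-minimality, condition 2 holds for all large real $t$. Consider the Moreau envelope

$$E_t(y)=\min_x\big\{\lambda_tf_t(x)+\tfrac12|x-y|^2\big\}.$$

It is definable. For large $t$, its gradient is $M$-Lipschitz with $M$ independent of $t$, and we can take $M=3$ if $\beta>0$.

Let $B$ be the open ball of radius $3R$ about $0$. Apply Lemma 2.2 to the graphs of $\nabla E_t-\nabla E_t(0)$ over $B$. As these maps are $M$-Lipschitz, they depend on $t$ in a locally Lipschitz way, in the uniform norm, for large $t$. Also $E_t(0)$ and $\nabla E_t(0)$ are eventually $C^1$. Thus $F=t^{1+\beta}E_t$ meets the assumptions of Section 2.2 on $D=\,]t_0,\infty[\times B$ for some $t_0$.

Take the corresponding $W$ and $\mu$, and arrange that $\omega\le\sigma/2$. Put $\gamma_k=ak^{-\beta}$. We may assume that $k\gamma_k$ eventually exceeds any prescribed constant depending only on $L_0$, $\mu$ and $M$. This is automatic if $\beta<1$, and it defines $a_0$ if $\beta=1$. Below, $k$ is large.

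*Step 1: a one-step inequality.* Let $\tilde x_{k+1}=y_k-\nabla E_k(y_k)$ be the exact proximal point. Put $e_k=x_{k+1}-\tilde x_{k+1}$ and $d_k=x_k-x_{k-1}$. The definition of the enlargement, tested at $\tilde x_{k+1}$, gives $(1-\lambda_k\rho_k)|e_k|^2\le\lambda_k\varepsilon_k$. Hence $e_k=O(k^{-1-\beta-\omega})$.

For all $x$,

$$\lambda_kf_k(x)\ge\lambda_kf_k(\tilde x_{k+1})+\langle y_k-\tilde x_{k+1},x-\tilde x_{k+1}\rangle-\tfrac{\lambda_k\rho_k}2|x-\tilde x_{k+1}|^2. \tag{2.11}$$

Add $\frac12|x-w|^2$ and minimize over $x$. Since $E_k(x_{k+1})\le\lambda_kf_k(\tilde x_{k+1})+\frac12|e_k|^2$, we obtain for every $w$

$$E_k(x_{k+1})+\tfrac12|\tilde x_{k+1}-w|^2\le E_k(w)+\frac{|y_k-w|^2}{2(1-\lambda_k\rho_k)}+\tfrac12|e_k|^2. \tag{2.12}$$

*Step 2: verification of (H1).* On $[k-1,k[$, let $\xi$ solve $\xi'=W(t,\xi)$ with $\xi(k-1)=x_k$. It stays in $B$. Put

$$w_k=\xi(k^-),\qquad \eta_k=w_k-x_k,\qquad u_{k+1}=\tilde x_{k+1}-w_k.$$

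Then $\eta_k=O(k^{-1-\omega})$ and $d_k=u_k+\eta_{k-1}+e_{k-1}$. On $[k-1,k[$ we have $|\xi(t)-\xi(t-1)|\le|u_k|+O(k^{-1-\omega})$, so (2.5) gives

$$|\eta_k-\eta_{k-1}|\le\frac{2L_0}k|u_k|+O(k^{-2-\omega}).$$

Because $y_k-w_k=\alpha_k(u_k+e_{k-1})-(1-\alpha_k)\eta_{k-1}-(\eta_k-\eta_{k-1})$, it follows that

$$|y_k-w_k|\le\Big(1-\gamma_k+\frac{2L_0}k\Big)|u_k|+O(k^{-1-\beta-\omega}).$$

For $k\gamma_k$ large enough, $(1-\gamma_k+2L_0/k)^2\le(1-\gamma_k)(1-\frac34\gamma_k)$. Use (2.12) with $w=w_k$, together with $(X+Y)^2\le(1+\gamma_k/4)X^2+(1+4/\gamma_k)Y^2$. This yields

$$E_k(x_{k+1})+\tfrac12|u_{k+1}|^2\le E_k(w_k)+\tfrac12\big(1-\tfrac{\gamma_k}2\big)|u_k|^2+O(k^{-2-\beta-2\omega}).$$

Multiply by $k^{1+\beta}$ and put $U_k=\frac12(k-1)^{1+\beta}|u_k|^2$. When $k\gamma_k\ge12$ we get, for some $K$,

$$F(k,x_{k+1})+U_{k+1}\le F(k,w_k)+\big(1-\tfrac{\gamma_k}4\big)U_k+Kk^{-1-2\omega}. \tag{2.13}$$

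For $t\in[k-1,k[$ define

$$\begin{aligned}H(t)&=F(t,\xi(t))+\big(1-\tfrac{\gamma_k}4(t-k+1)\big)U_k+K\sum_{i\ge k}i^{-1-2\omega},\\ \delta(t)^2&=\tfrac14t\gamma_kU_k+t^{-\omega}.\end{aligned}$$

By (2.13), the jumps of $H$ are downward. Between jumps, $H'=\mathcal DF-\delta^2+t^{-\omega}$. Moreover $0\le H-F\le U_k+O(k^{-2\omega})\le\mu\delta^2$ when $k\gamma_k\ge5/\mu$. So (H1) holds. We also have

$$k^2|d_k|^2\le2k^2|u_k|^2+O(k^{-2\omega})\le\frac{20}a\,\delta(t)^2,\qquad t\in[k-1,k[. \tag{2.14}$$

*Step 3: verification of (H2).* In this step $C$ denotes absolute constants. Choose weights $\chi_k\ge0$ of sum $1$, supported on the $k$ with $[k-2,k+2]\subset I$, such that

$$\chi_k\le\frac C{\ell\tau},\qquad|\chi_k-\chi_{k-1}|\le\frac C{(\ell\tau)^2}.$$

Put $\pi_k=k^{1+\beta}\chi_k$ and $z_k=z(k,y_k)$. Summing over the $k$ with $[k-1,k]\subset I$, we deduce from (2.14) that

$$\sum k|d_k|^2\le\frac{20Q}a,\qquad\sum|d_k|\le\sqrt{\frac{20Q}a}.$$

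Note also that $Q\ge\ell(e\tau)^{-\omega}$.

We have $\nabla E_k(y_k)=d_k-d_{k+1}-(1-\alpha_k)d_k+e_k$. Summation by parts gives

$$\sum\chi_k\langle z_k,\nabla F(k,y_k)\rangle=\sum\langle\pi_kz_k-\pi_{k-1}z_{k-1},d_k\rangle+\sum\pi_k\langle z_k,e_k-(1-\alpha_k)d_k\rangle.$$

Here $|z_k-z_{k-1}|\le L(2|d_k|+|d_{k-1}|)+\bar L/\tau$. For fixed $\ell$, the numbers $\pi_k/\tau$, $|\pi_k-\pi_{k-1}|$ and $(1-\alpha_k)\pi_k$ are bounded independently of $\tau$, and $\sum\pi_k|e_k|=O(\tau^{-\omega})$. Therefore

$$\sum\chi_k\langle z_k,\nabla F(k,y_k)\rangle\le\frac{C\tau^{\beta-1}}a\,\frac{LQ}\ell+K_\ell(1+\bar L)\sqrt Q. \tag{2.15}$$

Next, $H(k)=F(k,x_{k+1})+U_{k+1}+O(k^{-2\omega})$. Expanding $E_k$ at $y_k$ shows that

$$|F(k,y_k)-H(k)|\le CMk^{1+\beta}\big(|d_k|^2+|d_{k+1}|^2\big)+O(k^{-2\omega}),$$

where we take $M\ge1$. Hence, as $\tau\to\infty$,

$$\sum\chi_k|F(k,y_k)-H(k)|\le\Big(\frac{CM\tau^{\beta-1}}a+o(1)\Big)\frac Q\ell. \tag{2.16}$$

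Since $a\tau^{1-\beta}$ is large, (2.15) and (2.16) show that one of the points $(k,y_k)$ satisfies the inequality in (H2).

*Step 4: conclusion.* Proposition 2.1 and (2.14) give $\sum|d_k|<\infty$. Let $\bar x=\lim x_k$.

Under the additional assumptions, $\sum|y_k-\tilde x_{k+1}|<\infty$ and $\sum\lambda_k=\infty$. So $(y_k-\tilde x_{k+1})/\lambda_k\to0$ along a subsequence. Divide (2.11) by $\lambda_k$, apply it to a recovery sequence for $x$, and pass to the limit along this subsequence. We find

$$f_\infty(x)\ge f_\infty(\bar x)-\tfrac12\big(\sup_k\rho_k\big)|x-\bar x|^2\quad\text{for all }x.$$

Thus $0$ is a proximal subgradient of $f_\infty$ at $\bar x$. □

## 3. Convex Minimization

We return to the decreasing approximations of [19]. Here no assumption on the iterates is left.

**Corollary 3.1.** *Let $f_t$ be a definable family of proper closed convex functions on $\mathbb R^n$, nonincreasing in $t$. Suppose that $f_\infty=\operatorname{cl}(\inf_tf_t)$ is proper and has a nonempty bounded set $S$ of minimizers. Let $\lambda>0$ and $\beta\in[0,1]$. There is $a_0\ge0$, depending only on these data and equal to $0$ if $\beta<1$, with the following property.*

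*If conditions 1 and 3 of Theorem 2.1 hold with $\lambda_k=\lambda$ and $a>a_0$, then every sequence satisfying*

$$0\in x_{k+1}-x_k-\alpha_k(x_k-x_{k-1})+\lambda(\partial f_k)^{\varepsilon_k}(x_{k+1})$$

*has finite length and converges to a point of $S$.*

*Proof.* Take $\rho_t=0$, so that condition 2 holds after decreasing $a$ if $\beta=0$. Keep the notation of Step 1 in the proof of Theorem 2.1, and put

$$r_k=|\tilde x_{k+1}-x_k|,\qquad\mathcal E_k=E_k(x_{k+1})+\tfrac12r_k^2.$$

We have $E_k\le E_{k-1}$ and $\alpha_k^2|d_k|^2\le\alpha_kr_{k-1}^2+|e_{k-1}|^2/(1-\alpha_k)$. So (2.12) with $w=x_k$ gives

$$\mathcal E_k\le\mathcal E_{k-1}-\frac a{2k^\beta}r_{k-1}^2+O(k^{-2}).$$

The envelope $E_\infty$ of $\lambda f_\infty$ satisfies $E_\infty\le E_k$. It is convex and its set of minimizers is $S$, so its sublevel sets are bounded. Hence $\{x_k\}$ is bounded, $\mathcal E_k$ converges, and $\sum r_k^2/k<\infty$.

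Along a subsequence, therefore, $r_{k-1}+r_k\to0$, and so $y_k-\tilde x_{k+1}\to0$. By (2.11), $\lim\mathcal E_k\le\lambda\inf_kf_k(x)$ for every $x$. It follows that $E_\infty(x_k)\to\min E_\infty$, and thus $\operatorname{dist}(x_k,S)\to0$. Theorem 2.1 now applies with $R=1+\max_{x\in S}|x|$, which does not depend on the starting points. □

**Example 1.** *Interior approximation and regularization.* Let $h,g_1,\dots,g_m$ be finite convex semialgebraic functions. Suppose that $C=\{\max_ig_i\le0\}$ has a Slater point and that $h$ has a nonempty bounded set of minimizers on $C$. For every $p>0$, Corollary 3.1 applies, for large $t$, to the families

$$f_t=h-t^{-p}\sum_{i=1}^m\frac1{g_i}\ \ \text{on }\{\max_ig_i<0\},\qquad\qquad f_t=h\ \ \text{on }\{\max_ig_i\le-t^{-p}\},$$

both extended by $+\infty$. If a solution lies on the boundary of $C$, condition (1.4) fails for these families whatever the value of $p$.

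The corollary also applies, for every $p>0$, to $f_t=h+t^{-p}g$ on $C$, where $g\ge0$ is finite, convex and semialgebraic. It does not cover the logarithmic barrier, which is not definable in a polynomially bounded structure.

## References

[1] F. Alvarez, On the minimizing property of a second order dissipative system in Hilbert spaces, *SIAM J. Control Optim.*, **38** (2000), 1102-1119.

[2] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.*, **9** (2001), 3-11.

[3] M. Balti, Asymptotic behavior for second-order differential equations with nonlinear slowly time-decaying damping and integrable source, *Electron. J. Differential Equations* (2015), No. 302, 1-11.

[4] P. Bégout, J. Bolte, M.A. Jendoubi, On damped second-order gradient systems, *J. Differential Equations*, **259** (2015), 3115-3143.

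[5] R.I. Boţ, E. Chenchene, E.R. Csetnek, D.A. Hulett, Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389 (2025).

[6] R.I. Boţ, J. Fadili, D.-K. Nguyen, The iterates of Nesterov's accelerated algorithm converge in the critical regimes, *Preprint* (2025).

[7] R.S. Burachik, A.N. Iusem, B.F. Svaiter, Enlargement of monotone operators with applications to variational inequalities, *Set-Valued Anal.*, **5** (1997), 159-180.

[8] A. Cabot, H. Engler, S. Gadat, On the long time behavior of second order differential equations with asymptotically small dissipation, *Trans. Amer. Math. Soc.*, **361** (2009), 5983-6017.

[9] A. Chambolle, C. Dossal, On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm", *J. Optim. Theory Appl.*, **166** (2015), 968-982.

[10] R. Chill, M.A. Jendoubi, Convergence to steady states in asymptotically autonomous semilinear evolution equations, *Nonlinear Anal.*, **53** (2003), 1017-1039.

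[11] A. Daniilidis, D. Drusvyatskiy, Sweeping by a tame process, *Ann. Inst. Fourier*, **67** (2017), 2201-2223.

[12] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.*, **84** (1996), 497-540.

[13] C. Fefferman, P. Shvartsman, Sharp finiteness principles for Lipschitz selections, *Geom. Funct. Anal.*, **28** (2018), 1641-1705.

[14] A. Haraux, M.A. Jendoubi, Convergence of solutions of second-order gradient-like systems with analytic nonlinearities, *J. Differential Equations*, **144** (1998), 313-320.

[15] A. Haraux, M.A. Jendoubi, Asymptotics for a second order differential equation with a linear, slowly time-decaying damping term, *Evol. Equ. Control Theory*, **2** (2013), 461-470.

[16] U. Jang, E.K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, *Preprint* (2025).

[17] K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier*, **48** (1998), 769-783.

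[18] C. Miller, Expansions of the real field with power functions, *Ann. Pure Appl. Logic*, **68** (1994), 79-94.

[19] A. Moudafi, E. Elisabeth, An approximate inertial proximal method using the enlargement of a maximal monotone operator, *Int. J. Pure Appl. Math.*, **5** (2003), 283-299.

[20] N. Nguyen, G. Valette, Lipschitz stratifications in o-minimal structures, *Ann. Sci. Éc. Norm. Supér.*, **49** (2016), 399-421.

[21] A. Parusiński, A. Rainer, Definable Lipschitz selections for affine-set valued maps, *Preprint* (2023).

[22] W. Su, S. Boyd, E.J. Candès, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, *J. Mach. Learn. Res.*, **17** (2016), No. 153, 1-43.

[23] M. Tao, Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka-Łojasiewicz framework, arXiv:2609.28306 (2026).
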